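\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf A Short Proof of the Meng--Shi Maximum Principle for Stochastic Optimal Control with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper gives a short proof of the global maximum principle of Meng and Shi [{\it A global maximum principle for the stochastic optimal control problem with delay, arXiv:1911.02239}], in every dimension. The control domain is arbitrary, and the drift, the diffusion and the running cost may contain a pointwise delay in both state and control. As in the original theorem, the data are twice continuously differentiable in the state and subject to growth bounds, and a third adjoint process $K$ is assumed to vanish. The proof uses no variational equation. One application of It\^o's formula gives an exact expression for the increment of the cost, in which the three adjoint equations account for the Taylor polynomial of a single function. The only perturbation estimate needed is that a spike of length $\eps$ moves the state by $O(\sqrt\eps)$. A linear-quadratic example shows that the hypothesis on $K$ cannot be deleted.

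\vspace{2mm}
\noindent{\bf Keywords:}\quad Maximum principle; stochastic differential delay equation; nonconvex control domain; spike variation; increment formula

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 34K50

\section{Introduction}

When the control enters the diffusion of a stochastic system, changing it on a time interval of length $\eps$ moves the state by an amount of order $\sqrt\eps$. A necessary condition for a nonconvex control domain must therefore take quadratic terms into account. Peng \cite{Peng90} found such a condition by approximating the perturbed state with two variational equations and dualizing them with two adjoint equations. The book of Yong and Zhou \cite{YZ99} gives a full account.

For systems with delay, \O ksendal and Sulem \cite{OS00} obtained sufficient conditions. Chen and Wu \cite{CW10} obtained necessary conditions for convex control domains, using the {\it anticipated backward stochastic differential equations} (ABSDEs for short) of Peng and Yang \cite{PY09}. Meng and Shi \cite[Theorems 4.1 and 5.1]{MS} treated nonconvex domains, on the assumption that an additional adjoint process $K(\cdot)$ vanishes. Later, Meng, Shi, Wang and Zhang \cite{MSWZ} avoided this assumption with a different second-order adjoint system of Volterra type, Guatteri and Masiero \cite{GM} lifted delayed problems to infinite dimensions, and Li \cite{Li} treated forward-backward systems. The proofs in \cite{MS,MSWZ,GM,Li} all go through variational equations for the state. Related results can be found in \cite{Aga,Zhang,GMW}.

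A second tradition starts from an exact formula for the increment of the cost. In deterministic control it goes back to Rozonoer \cite{Roz}, and linear-quadratic auxiliary functions are familiar from Krotov's method \cite{Kro}. For diffusions without delay, Mou and Yong \cite{MY} expressed the cost increment through the Hamiltonian and the adjoint processes. Recently Ma, Meng and Tang \cite{MMT} proved a maximum principle for jump diffusions without delay, with no expansion of the state; they use a random cost field, the It\^o--Wentzell formula and coefficients with many derivatives. In method, these are the closest earlier works known to us, and the idea of an exact increment formula belongs to this tradition.

Here we use that idea to prove the theorem of \cite{MS}, which is Theorem \ref{thm} below. We add nothing to its assumptions on the dynamics, and we keep its hypothesis $K\equiv0$. The smoothness and growth of the cost, left implicit in \cite{MS}, are spelled out in {\bf(A2)}. The proof is simpler in three respects.

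$\bullet$ Both variational equations disappear, together with the equations for their errors. Of the five estimates in \cite[Lemma 3.1]{MS}, only the first and most elementary is needed, and we prove it.

$\bullet$ The expansion of the cost, the duality relations and the treatment of the cross term become one application of It\^o's formula (Lemma \ref{lem-inc}). The errors left over are Taylor remainders of explicit functions of finitely many variables. The Cauchy--Schwarz inequality and dominated convergence dispose of them (Lemma \ref{lem-vi}).

$\bullet$ The spike is placed on the set where the maximum condition fails. The pointwise condition then follows by differentiating one real function of time.

The argument covers all dimensions at once, whereas \cite{MS} proves the scalar case and states the general one. It relies only on standard It\^o calculus and measure theory.

Section 2 contains a moment bound, and Section 3 sets up the problem and the spike variation. The maximum principle is proved in Section 4. Section 5 gives a {\it linear-quadratic} (LQ for short) example, and Section 6 concludes.

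\section{Preliminaries}

Fix $T,\delta>0$. Let $B=(B^1,\dots,B^d)$ be a standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb{P})$. As in \cite{MS}, $\{\cF_t\}$ is the completed filtration generated by $B$, so $\cF_0$-measurable initial data are deterministic. We write $\E^{\cF_t}$ for conditional expectation and always take predictable versions of processes of the form $\E^{\cF_t}[\xi(t)]$. Integrability of a process refers to $dt\otimes d\mathbb{P}$ on $[0,T]\times\Omega$, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$. Constants $C$ may vary but never depend on $\eps$. A bold letter denotes a process together with its delayed value:
\[
\boldsymbol{\xi}(t):=(\xi(t),\xi(t-\delta)).
\]

\begin{mylem}\label{lem-mom}
Let $\xi$ be a continuous adapted process which vanishes on $[-\delta,0]$ and satisfies $d\xi=\alpha\,dt+\beta\,dB$ on $[0,T]$. Suppose that $|\alpha|+|\beta|\le L|\boldsymbol{\xi}|+\gamma$ for a constant $L$ and a process $\gamma\geq0$. Then for $r\ge2$,
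\[
\E\sup_{0\le t\le T}|\xi(t)|^r\le C(r,L,T)\,\E\Big(\int_0^T\gamma(t)^2dt\Big)^{r/2}.
\]
\end{mylem}

\begin{proof}
Let $\theta$ be the first time $|\xi|$ reaches $N$, and put $a(t)=\E\sup_{s\le t\wedge\theta}|\xi(s)|^r\le N^r$. The Burkholder--Davis--Gundy and H\"older inequalities give
\[
a(t)\le C\E\Big(\int_0^{t\wedge\theta}(|\alpha|^2+|\beta|^2)ds\Big)^{r/2}
\le C\int_0^ta(s)ds+C\E\Big(\int_0^T\gamma^2ds\Big)^{r/2}.
\]
Apply Gronwall's inequality and let $N\to\infty$.
\end{proof}

\section{Problem formulation and spike variation}

Let $\U\subseteq\R^k$ be nonempty, and let $\mathcal{U}_{ad}$ be the set of predictable, square-integrable, $\U$-valued processes. Fix a continuous path $\varphi:[-\delta,0]\to\R^n$ and a square-integrable path $\eta:[-\delta,0]\to\U$. Every control is extended by $\eta$ to negative times. The state solves
\begin{equation}\label{state}
\left\{\begin{aligned}
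dX(t)&=b(t,\boldsymbol{X}(t),\bv(t))dt+\sum_{j=1}^d\sigma^j(t,\boldsymbol{X}(t),\bv(t))dB^j(t),\quad t\in[0,T],\\
X(t)&=\varphi(t),\quad t\in[-\delta,0],
\end{aligned}\right.
\end{equation}
where $\sigma^j$ is the $j$th column of $\sigma$. The cost to be minimized over $\mathcal{U}_{ad}$ is
\begin{equation}
J(v(\cdot))=\E\Big[\int_0^Tl(t,\boldsymbol{X}(t),\bv(t))dt+h(X(T))\Big].
\end{equation}
The functions $b,\sigma,l,h$ are Borel. With $\bx=(x,x_\delta)\in\R^{2n}$ and $w=(v,v_\delta)\in\U^2$, we assume the following.

\medskip
{\bf(A1)} $b$ and $\sigma$ are $C^2$ in $\bx$, their first and second derivatives in $\bx$ are uniformly bounded, and $|b(t,\bx,w)|+|\sigma(t,\bx,w)|\le C(1+|\bx|)$.

\medskip
{\bf(A2)} $l$ is $C^2$ in $\bx$, $h$ is $C^2$, and for some $m\ge1$,
\[
|l_{\bx}|+|l_{\bx\bx}|\le C(1+|w|)(1+|\bx|)^m,\qquad |h_x|+|h_{xx}|\le C(1+|x|)^m.
\]
Moreover, $l(t,0,\bv(t))$ is integrable for every $v(\cdot)\in\mathcal{U}_{ad}$.

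\begin{Remark}
Our {\bf(A1)} is that of \cite{MS} without continuity in the controls. No conditions on $l$ and $h$ are listed in \cite{MS}; the proof there expands them to second order and treats all derivatives as bounded. Assumption {\bf(A2)} covers that case and also quadratic costs. Its last sentence only ensures that $J$ is finite; see also Remark \ref{rem-ext}(3).
\end{Remark}

On each of the intervals $[0,\delta],[\delta,2\delta],\dots$ in turn, (\ref{state}) is an It\^o equation with Lipschitz coefficients, so it has a unique solution. Lemma \ref{lem-mom}, applied to $X(t)-\varphi(t\wedge0)$ with constant $\gamma$, shows that $\sup_t|X(t)|$ has moments of all orders. By {\bf(A2)}, the running and terminal costs are then integrable.

From now on $(u(\cdot),x(\cdot))$ is an optimal pair. Given $v(\cdot)\in\mathcal{U}_{ad}$, $\tau\in[0,T)$ and $0<\eps<\min(\delta,T-\tau)$, define
\begin{equation}\label{spike}
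u^\eps(t)=\begin{cases}v(t),&t\in[\tau,\tau+\eps),\\ u(t),&\text{otherwise}.\end{cases}
\end{equation}
Then $\bu^\eps(t)=\bu(t)$ outside the set
\[
E_\eps:=\big([\tau,\tau+\eps)\cup[\tau+\delta,\tau+\delta+\eps)\big)\cap[0,T].
\]
Let $x^\eps$ be the trajectory of $u^\eps$, and put $y^\eps=x^\eps-x$ and $Y_\eps=\sup_{0\le t\le T}|\by^\eps(t)|$. For any function $\phi(t,\bx,w)$, write
\[
\Delta\phi(t,z,w):=\phi(t,\bx(t)+z,w)-\phi(t,\bx(t),\bu(t)),\qquad z=(y,y_\delta)\in\R^{2n}.
\]
Thus $y^\eps=0$ on $[-\delta,0]$, and
\begin{equation}\label{dy}
dy^\eps(t)=\Delta b(t,\by^\eps(t),\bu^\eps(t))dt+\sum_j\Delta\sigma^j(t,\by^\eps(t),\bu^\eps(t))dB^j(t).
\end{equation}

\begin{mylem}\label{lem-spike}
Under {\bf(A1)}, $\|Y_\eps\|_r=O(\sqrt\eps)$ for every $r\in[2,\infty)$.
\end{mylem}

\begin{proof}
The coefficients in (\ref{dy}) are bounded by $C|\by^\eps(t)|+C(1+|\bx(t)|)I_{E_\eps}(t)$, and $E_\eps$ has length at most $2\eps$. Apply Lemma \ref{lem-mom}.
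\end{proof}

\section{Global maximum principle}

We first recall the adjoint equations of \cite{MS}. The unknowns $p,q^j$ take values in $\R^n$, and $P,Q^j,K$ in $\R^{n\times n}$. Put
\[
\cH(t,\bx,w):=l(t,\bx,w)+\ip{p(t)}{b(t,\bx,w)}+\sum_j\ip{q^j(t)}{\sigma^j(t,\bx,w)}.
\]
Derivatives of $b,\sigma^j,\cH$ are evaluated at $(t,\bx(t),\bu(t))$, and the rows of $\cH_{xx_\delta}$ are indexed by $x_\delta$. Set
\begin{align*}
A&:=\cH_{xx}+b_x^\top P+Pb_x+\sum_j\big[(\sigma^j_x)^\top P\sigma^j_x+(\sigma^j_x)^\top Q^j+Q^j\sigma^j_x\big],\\
D&:=\cH_{x_\delta x_\delta}+\sum_j(\sigma^j_{x_\delta})^\top P\sigma^j_{x_\delta},\\
S&:=\cH_{xx_\delta}+b_{x_\delta}^\top P+\sum_j(\sigma^j_{x_\delta})^\top\big[P\sigma^j_x+Q^j\big].
\end{align*}
The three equations on $[0,T]$ are
\begin{align}
-dp(t)&=f(t)dt-\sum_jq^j(t)dB^j(t),& p(T)&=h_x(x(T)),\label{adj1}\\
-dP(t)&=g(t)dt-\sum_jQ^j(t)dB^j(t),& P(T)&=h_{xx}(x(T)),\label{adj2}\\
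-dK(t)&=S(t)dt,& K(T)&=0,\label{adj3}
\end{align}
where
\begin{align*}
f(t)&:=\cH_x(t)+\E^{\cF_t}[\cH_{x_\delta}(t+\delta)]I_{[0,T-\delta)}(t),\\
g(t)&:=A(t)+\E^{\cF_t}[D(t+\delta)]I_{[0,T-\delta)}(t).
\end{align*}
As in the theorem of \cite{MS}, we are given adapted square-integrable solutions $(p,q)$ and $(P,Q)$ of the ABSDEs (\ref{adj1}) and (\ref{adj2}). We take $P$ and $Q^j$ symmetric.

\begin{Remark}
These are equations (5.1)--(5.3) of \cite{MS}, or (4.1)--(4.3) there in the scalar case. The indicator expresses the convention of \cite{MS} that the adjoint processes, $l_{x_\delta}$ and $l_{x_\delta x_\delta}$ vanish after $T$. Symmetry is no restriction. Equation (\ref{adj2}) is invariant under transposition, so the symmetric part of a solution is a solution, and only this part enters the equation for $K$ and the Hamilton function in \cite{MS}.
\end{Remark}

The proof rests on one random function of $z=(y,y_\delta)\in\R^{2n}$ and $w\in\U^2$:
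\begin{equation}\label{F}
F(t,z,w):=\Delta\cH+\ip{P(t)y}{\Delta b}+\sum_j\ip{Q^j(t)y}{\Delta\sigma^j}+\frac12\sum_j\ip{P(t)\Delta\sigma^j}{\Delta\sigma^j},
\end{equation}
where every increment is taken at $(t,z,w)$. It is $C^2$ in $z$, and $F(t,0,\bu(t))=0$.

When $w=\bu(t)$, both factors of each inner product in (\ref{F}) vanish at $z=0$. To expand these products to second order, it is therefore enough to replace $\Delta\phi$ by $\phi_xy+\phi_{x_\delta}y_\delta$ for $\phi=b,\sigma^j$. This gives the Taylor expansion
\begin{equation}\label{taylor}
F(t,z,\bu(t))=\ip{\cH_x}{y}+\ip{\cH_{x_\delta}}{y_\delta}+\frac12\ip{Ay}{y}+\frac12\ip{Dy_\delta}{y_\delta}+\ip{Sy}{y_\delta}+R(t,z),
\end{equation}
with $R(t,z)=o(|z|^2)$ as $z\to0$ for fixed $(t,\omega)$. Its coefficients are exactly the terms that drive (\ref{adj1})--(\ref{adj3}). Likewise,
\begin{equation}\label{taylorh}
h(x(T)+y)-h(x(T))=\ip{p(T)}{y}+\frac12\ip{P(T)y}{y}+R_h(y),\qquad R_h(y)=o(|y|^2).
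\end{equation}

\begin{mylem}[Increment formula]\label{lem-inc}
Under {\bf(A1)} and {\bf(A2)},
\begin{equation}\label{inc}
\begin{aligned}
J(u^\eps)-J(u)={}&\E\int_0^T\big[F(t,\by^\eps(t),\bu^\eps(t))-F(t,\by^\eps(t),\bu(t))\big]dt\\
&+\E\int_0^T\ip{S(t)y^\eps(t)}{y^\eps(t-\delta)}dt
+\E\int_0^TR(t,\by^\eps(t))dt+\E R_h(y^\eps(T)).
\end{aligned}
\end{equation}
\end{mylem}

\begin{proof}
Write $y=y^\eps$ and $V=\ip{p}{y}+\frac12\ip{Py}{y}$, so that $V(0)=0$. By (\ref{dy}), (\ref{adj1}), (\ref{adj2}) and It\^o's formula,
\begin{align*}
dV={}&\Big[F-\Delta l-\ip{f}{y}-\frac12\ip{gy}{y}\Big]dt
+\sum_j\Big[\ip{q^j+\tfrac12Q^jy}{y}+\ip{p+Py}{\Delta\sigma^j}\Big]dB^j,
\end{align*}
where $F$ and the increments are taken at $(t,\by(t),\bu^\eps(t))$. The $dB^j$-integrands, $F-\Delta l$, $\cH_x$, $\cH_{x_\delta}$, $A$, $D$ and $S$ are each bounded by a square-integrable process times a random variable with all moments. Hence the drift is integrable, and the stochastic integrals are martingales by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. Taking expectations and using (\ref{taylorh}), we get
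\begin{equation}\label{step}
J(u^\eps)-J(u)=\E\int_0^T\Big[F(t,\by,\bu^\eps)-\ip{f}{y}-\frac12\ip{gy}{y}\Big]dt+\E R_h(y(T)).
\end{equation}
Since $y$ is adapted, the conditional expectations in $f$ and $g$ may be dropped here. Shift the anticipated terms from $t+\delta$ to $t$. As $y_\delta(t):=y(t-\delta)$ vanishes for $t\le\delta$, this yields
\[
\E\int_0^T\Big[\ip{f}{y}+\frac12\ip{gy}{y}\Big]dt
=\E\int_0^T\Big[\ip{\cH_x}{y}+\ip{\cH_{x_\delta}}{y_\delta}+\frac12\ip{Ay}{y}+\frac12\ip{Dy_\delta}{y_\delta}\Big]dt.
\]
By (\ref{taylor}), the last integrand equals $F(t,\by,\bu)-\ip{Sy}{y_\delta}-R(t,\by)$. Substituting into (\ref{step}) proves (\ref{inc}).
\end{proof}

\begin{mylem}[Variational inequality]\label{lem-vi}
Assume {\bf(A1)}, {\bf(A2)} and $K\equiv0$. For every $v(\cdot)\in\mathcal{U}_{ad}$ and every $\tau\in[0,T)$, as $\eps\downarrow0$,
\begin{equation}\label{vi}
0\le J(u^\eps)-J(u)=\E\int_0^TF(t,0,\bu^\eps(t))dt+o(\eps).
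\end{equation}
\end{mylem}

\begin{proof}
The inequality is the optimality of $u$. Since $K(t)=\int_t^TS(s)ds$ vanishes identically, $S=0$ almost everywhere, and the second term of (\ref{inc}) is zero. For the other terms put
\[
\Lambda:=1+|p|+|q|+|P|+|Q|+|\bu|+|\bv|,\qquad M_\eps:=\Big(1+\sup_{0\le t\le T}|\bx(t)|+Y_\eps\Big)^m.
\]
The process $\Lambda$ is square-integrable and does not depend on $\eps$. Lemma \ref{lem-spike} and H\"older's inequality give $\|M_\eps Y_\eps\|_2=O(\sqrt\eps)$ and $\|M_\eps Y_\eps^2\|_2=O(\eps)$. Differentiating (\ref{F}) and using {\bf(A1)} and {\bf(A2)}, we find
\begin{equation}\label{bound}
|F_z(t,z,w)|+|F_{zz}(t,z,w)|\le C\Lambda(t)(1+|\bx(t)|+|z|)^m,\qquad w\in\{\bu(t),\bu^\eps(t)\}.
\end{equation}

{\it The first term.} The function $z\mapsto F(t,z,\bu^\eps(t))-F(t,z,\bu(t))$ is identically zero for $t\notin E_\eps$, and its value at $z=0$ is $F(t,0,\bu^\eps(t))$. By (\ref{bound}) and the mean value theorem, replacing $\by^\eps(t)$ by $0$ changes the first term of (\ref{inc}) by at most
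\[
C\E\Big[M_\eps Y_\eps\int_{E_\eps}\Lambda\,dt\Big]
\le C\|M_\eps Y_\eps\|_2\,\sqrt{2\eps}\,\Big(\E\int_{E_\eps}\Lambda^2dt\Big)^{1/2}=o(\eps).
\]

{\it The remainders.} Write $R(t,z)=\rho(t,z)\,|z|^2(1+|\bx(t)|+|z|)^m$, with $\rho(t,0)=0$. Then $\rho(t,z)\to0$ as $z\to0$, and $|\rho(t,z)|\le C\Lambda(t)$ by (\ref{bound}) and Taylor's theorem. Every sequence $\eps\downarrow0$ has a subsequence along which $Y_\eps\to0$ almost surely, so dominated convergence gives $\E\int_0^T\rho(t,\by^\eps(t))^2dt\to0$. Therefore
\[
\E\int_0^T|R(t,\by^\eps(t))|dt\le\sqrt T\,\|M_\eps Y_\eps^2\|_2\Big(\E\int_0^T\rho(t,\by^\eps(t))^2dt\Big)^{1/2}=o(\eps).
\]
The same argument, with a constant in place of $\Lambda$ and no time integral, gives $\E|R_h(y^\eps(T))|=o(\eps)$.
\end{proof}

Along the optimal trajectory and the adjoint processes, the Hamilton function of \cite[(5.5)]{MS} is
\begin{equation}\label{H}
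H(t;w):=\cH(t,\bx(t),w)+\frac12\sum_j\ip{P(t)\Delta\sigma^j(t,0,w)}{\Delta\sigma^j(t,0,w)},\qquad w=(v,v_\delta).
\end{equation}
The scalar version \cite[(4.14)]{MS} differs from (\ref{H}) by a term independent of $w$, so it gives the same maximum condition. By (\ref{F}),
\begin{equation}\label{FH}
F(t,0,w)=H(t;w)-H(t;\bu(t)).
\end{equation}

\begin{mythm}[Meng and Shi]\label{thm}
Assume {\bf(A1)} and {\bf(A2)}. Let $(u(\cdot),x(\cdot))$ be an optimal pair, and let $(p,q)$ and $(P,Q)$ be adapted square-integrable solutions of (\ref{adj1}) and (\ref{adj2}). If the solution $K$ of (\ref{adj3}) vanishes on $[0,T]$, then for every $v\in\U$, for a.e.\ $\tau\in[0,T]$, $\mathbb{P}$-a.s.,
\begin{equation}\label{MP}
\begin{aligned}
&H(\tau;v,u(\tau-\delta))+\E^{\cF_\tau}\big[H(\tau+\delta;u(\tau+\delta),v)\big]I_{[0,T-\delta)}(\tau)\\
&\quad\ge H(\tau;u(\tau),u(\tau-\delta))+\E^{\cF_\tau}\big[H(\tau+\delta;u(\tau+\delta),u(\tau))\big]I_{[0,T-\delta)}(\tau).
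\end{aligned}
\end{equation}
\end{mythm}

\begin{proof}
Fix $v\in\U$ and set
\[
G_1(t):=F\big(t,0,(v,u(t-\delta))\big),\qquad G_2(t):=F\big(t+\delta,0,(u(t+\delta),v)\big)I_{[0,T-\delta)}(t).
\]
Both processes are integrable by {\bf(A1)} and {\bf(A2)}: on any interval shorter than $\delta$, their control arguments are those of the admissible control that equals $v$ on this interval and $u$ elsewhere. By (\ref{FH}), we must show that the predictable process $G(t):=\E^{\cF_t}[G_1(t)+G_2(t)]$ is nonnegative almost everywhere.

Let $v(t)=v$ where $G(t)<0$, and $v(t)=u(t)$ elsewhere. This control is admissible; use it in (\ref{spike}). Since $\eps<\delta$, the two components of $\bu(t)$ are never changed at the same time. Hence, with $G^-=\max(-G,0)$,
\begin{equation}\label{last}
\E\int_0^TF(t,0,\bu^\eps(t))dt=\E\int_\tau^{\tau+\eps}I_{\{G(t)<0\}}\big[G_1(t)+G_2(t)\big]dt=-\int_\tau^{\tau+\eps}\E G^-(t)\,dt.
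\end{equation}
Lemma \ref{lem-vi} now gives $\int_\tau^{\tau+\eps}\E G^-(t)dt=o(\eps)$ for every $\tau\in[0,T)$. By Lebesgue's differentiation theorem, $\E G^-(\tau)=0$ for a.e.\ $\tau$, which is (\ref{MP}).
\end{proof}

\begin{Remark}\label{rem-ext}
(1) The hypothesis on $K$ served only to remove the second term of (\ref{inc}), whose integrand vanishes for $t\le\tau+\delta$ in any case. So (\ref{MP}) holds for a.e.\ $\tau\in[s,T]$ as soon as $K(t)=0$ for $s+\delta\le t\le T$. For $\tau\ge T-\delta$, no hypothesis on $K$ is needed.

(2) Suppose also that $b,\sigma,l$ are continuous in $w$ and $|l(t,0,w)|\le C(1+|w|^2)$. Then one null set serves for all $v$. Indeed, compute $G$ with a regular conditional law of $(\bx,\bu,p,q,P)(t+\delta)$ given the predictable $\sigma$-field. By dominated convergence, $G$ is continuous in $v$ outside one null set, and it suffices to use a countable dense subset of $\U$.

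(3) Costs equal to $+\infty$ can be allowed. In the last sentence of {\bf(A2)}, require integrability only of the negative part, and let $J(u)$ be finite. Then $G_1^-$ and $G_2^-$ are integrable, $G$ takes values in $(-\infty,\infty]$, and (\ref{last}) still holds. It shows that $F(t,0,\bu^\eps(t))$ is integrable. Thus $J(u^\eps)$ is finite for the spikes used in the proof, and both lemmas apply to them.
\end{Remark}

\section{A solvable LQ example}

The following example shows the role of $K$. Let $n=k=d=1$, $T>\delta$, $\U=\{0,1\}$ and $\varphi=\eta=0$. For real $a,c$, consider
\[
dX(t)=v(t)dB(t),\qquad J(v(\cdot))=\E\int_0^T\big[aX(t)X(t-\delta)+cX(t-\delta)^2\big]dt.
\]
Assumptions {\bf(A1)} and {\bf(A2)} hold. Since $X$ is a martingale, $\E[X(t)X(t-\delta)]=\E[X(t-\delta)^2]$, and It\^o's isometry gives
\[
J(v(\cdot))=(a+c)\,\E\int_0^T(T-\delta-t)^+v(t)^2dt.
\]
So $u\equiv0$ is optimal if and only if $a+c\ge0$. Along this control,
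\[
p=q=Q=0,\qquad P(t)=2c(T-\delta-t)^+,\qquad K(t)=a(T-t),
\]
and (\ref{MP}) reads $c(T-\delta-\tau)^+v^2\ge0$.

If $a=0$, then $K\equiv0$ and (\ref{MP}) is equivalent to the optimality of $u$. If $a=1$ and $c=-1$, then $u$ is optimal but (\ref{MP}) fails for $v=1$ at every $\tau<T-\delta$. Hence the hypothesis on $K$ cannot be deleted from Theorem \ref{thm}.

\section{Concluding remarks}

The maximum principle of \cite{MS} follows from the identity (\ref{inc}) and the bound $\|Y_\eps\|_r=O(\sqrt\eps)$. The expansion (\ref{taylor}) also explains the form of the adjoint equations. The equation for $p$ cancels the linear terms, the equation for $P$ cancels the two pure quadratic terms, and $K\equiv0$ says that the mixed term is absent. When that term is present, (\ref{inc}) remains true, but a valid maximum condition has to take it into account. This is done in \cite{MSWZ}, whose more general result is not reproved here.

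\end{document}
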